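# A Sharp t-Schatten-p Surrogate Theorem on Networks of Tensor Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The surrogate theorem of Kong, Xie and Lin expresses the t-Schatten-p norm as the least total penalty of a chain of factors. We extend it to networks, in which the factors sit on the edges of a directed acyclic graph and the target tensor is the sum of the t-products along all paths. Every edge has its own exponent $p_e$ and weight, and the numbers $1/p_e$ add up to $1/p$ along each path. We prove that the surrogate identity holds on every graph when all $p_e\le 2$. Its constant is then given by a shortest path, and the usual condition on the factor sizes becomes a necessary and sufficient minimum-cut condition. The proof rests on a Hölder inequality for networks. We also determine the limits of the identity. It holds for all networks with exponents at most $q$ if and only if $p\ge1$, $q\le2$ or $q<3p$, and otherwise it can fail by a power of the tubal rank. On a given graph, it holds for all exponents and weights if and only if the graph is series-parallel. The results also apply to matrices.**

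***Index Terms*—Tensor Schatten-p norm, low-rank, tensor factorization, Hölder inequality, series-parallel graph.**

## I. Introduction

Color images, videos and other multiway data are often close to tensors of low tubal rank [2]. Low-Rank Tensor Recovery (LRTR) uses this structure to reconstruct a tensor from incomplete or corrupted measurements. A typical model is

$$\min_{\mathcal T}\ L(\mathcal T)+\lambda\|\mathcal T\|_{S_p}^p,\tag{1}$$

where $L$ is a loss or the indicator function of the constraints, and $\|\cdot\|_{S_p}$ is the t-Schatten-p norm [1]. For $p<1$ the regularizer is close to the rank, but it is non-convex and requires large singular value decompositions (SVDs). It is therefore often replaced by penalties on small factors. This is justified when the least penalty over all factorizations reproduces the regularizer.

For matrices, the two-factor formula for the nuclear norm [3] was extended to all Schatten exponents by Shang *et al.* [4] and Xu *et al.* [5]. Kong, Xie and Lin [1, Theorem 1] proved the tensor version. If $1/p=\sum_i1/p_i$ and every inner dimension is at least the tubal rank of $\mathcal T$, then

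$$\frac1p\|\mathcal T\|_{S_p}^p=\min_{\mathcal T=\mathcal X_1*\cdots*\mathcal X_I}\ \sum_{i=1}^I\frac1{p_i}\|\mathcal X_i\|_{S_{p_i}}^{p_i}.\tag{2}$$

Here the factors form a single chain, so each must be large enough to carry the whole rank.

Fan *et al.* [6] and Giampouras *et al.* [7] instead write a matrix as a sum of rank-one products and penalize the columns of the factors. Their summands share no factor. Wang *et al.* [8] recently gave two-factor and column-wise tensor identities whose weights depend on the singular values. This changes the regularizer but keeps these two shapes of factorization. Other shapes have been studied for linear neural networks. Dai *et al.* [9] and Boix-Adsera [10] compute the regularizers induced by weight decay for several architectures, including residual ones.

In this paper we allow any acyclic arrangement of sums and products, in which different summands may share factors, and we ask when (2) remains true. Our contributions are the following.

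- We prove the surrogate identity on every network with exponents at most $2$, on every network with $p\ge1$, and on every series-parallel network (Theorem 1). Eq. (2) is the case of a single path.
- For exponents at most $2$ we compute the constant and find exactly which factor sizes suffice (Theorem 2). Every factor may be far narrower than the tubal rank. The main tool is a Hölder inequality for networks (Theorem 3).
- We show that neither the range of exponents nor the class of graphs can be enlarged (Theorems 4 and 5).

## II. Notations and Preliminaries

Calligraphic letters denote real third-order tensors, and bold letters denote matrices and vectors. For $\mathcal T\in\mathbb R^{n_1\times n_2\times n_3}$, let $\overline{\mathbf T}^{(k)}$ be the $k$-th frontal slice of its discrete Fourier transform along the third mode. The t-product $*$ multiplies corresponding Fourier slices, and $\mathcal T^*$ takes the conjugate transpose of each of them [2]. The tubal rank is $\operatorname{rank}_t(\mathcal T)=\max_k\operatorname{rank}\overline{\mathbf T}^{(k)}$.

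For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we write $\|\mathbf A\|_\rho=(\sum_j\sigma_j^\rho)^{1/\rho}$.

*Definition 1: (t-Schatten-p norm) [1]* For $p>0$,

$$\|\mathcal T\|_{S_p}^p=\frac1{n_3}\sum_{k=1}^{n_3}\|\overline{\mathbf T}^{(k)}\|_p^p .$$

A tensor of tubal rank $r$ has a skinny t-SVD $\mathcal T=\mathcal U*\mathcal S*\mathcal V^*$ [2]. Here $\mathcal U^**\mathcal U=\mathcal V^**\mathcal V=\mathcal I$, and the Fourier slices of $\mathcal S$ are nonnegative diagonal $r\times r$ matrices. Positive powers of $\mathcal S$ are taken slice by slice and are again real tensors.

*Property 1: [11, Sec. 3.3], [12]* For complex matrices and positive exponents:

1. $\|\mathbf{AB}\|_\rho\le\|\mathbf A\|_{\rho_1}\|\mathbf B\|_{\rho_2}$ if $1/\rho=1/\rho_1+1/\rho_2$.
2. $\|\cdot\|_\rho$ is a norm if $\rho\ge1$, and $\|\mathbf A+\mathbf B\|_\rho^\rho\le\|\mathbf A\|_\rho^\rho+\|\mathbf B\|_\rho^\rho$ if $\rho\le1$.

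Throughout, $G=(V,E)$ is a finite directed acyclic graph with a source $s$ and a sink $t\ne s$. A *path* is a directed path from $s$ to $t$ unless other endpoints are named. Every vertex and edge is assumed to lie on a path. The vertices other than $s,t$ are *inner*. We call $G$ *simple* if no two edges have the same endpoints.

*Definition 2: (Series-parallel graph)* A *series reduction* removes an inner vertex with one incoming and one outgoing edge and joins these edges into one. A *parallel reduction* merges two edges with the same endpoints. The graph is *series-parallel* if such reductions turn it into a single edge.

*Property 2: [13], [14]* If $G$ is not series-parallel, it contains a subdivision of the directed Wheatstone bridge. This bridge has vertices $s',u,v,t'$ and edges $s'u,\ s'v,\ uv,\ ut',\ vt'$.

## III. Main Result

*Definition 3: (Network surrogate)* A *network* is a graph $G$ with an exponent $p_e>0$ and a weight $w_e>0$ on each edge. Fix integer *widths* $d_v\ge1$ with $d_s=n_1$ and $d_t=n_2$. A factorization assigns a tensor $\mathcal X_e\in\mathbb R^{d_u\times d_v\times n_3}$ to each edge $e=(u,v)$. Its output and cost are

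$$P(\mathcal X)=\sum_{\text{paths }(e_1,\dots,e_k)}\mathcal X_{e_1}*\cdots*\mathcal X_{e_k},\qquad R(\mathcal X)=\sum_{e\in E}\frac{w_e}{p_e}\|\mathcal X_e\|_{S_{p_e}}^{p_e}.$$

The surrogate is $\Phi(\mathcal T)=\min\{R(\mathcal X):P(\mathcal X)=\mathcal T\}$, with $\Phi(\mathcal T)=\infty$ if no factorization exists.

A finite minimum is attained, since $R$ is continuous and coercive. We also apply $P$ and $R$ to families of complex matrices and of scalars.

*Definition 4: (Balanced network)* A network is *balanced with exponent $p$* if $\sum_{e\in\gamma}1/p_e=1/p$ for every path $\gamma$. Its *constant* is

$$\kappa=p\cdot\min\{R(x):x\in[0,\infty)^E,\ P(x)=1\}>0 .$$

### A. Algebraic Properties

We begin with three elementary facts. The propositions and theorems of this section are proved in the Appendix.

*Proposition 1:* Let the network be balanced, and let $r=\operatorname{rank}_t(\mathcal T)$ satisfy $1\le r\le d_v$ for all $v$. Then

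$$\min\{1,r^{p-1}\}\,\frac\kappa p\|\mathcal T\|_{S_p}^p\le\Phi(\mathcal T)\le\frac\kappa p\|\mathcal T\|_{S_p}^p .$$

The next proposition shows that Definition 4 excludes no surrogate of the t-Schatten-p norm.

*Proposition 2:* Suppose that $\Phi=c\|\cdot\|_{S_p}^p$ on the tensors of tubal rank one, where $0<c<\infty$. Then the network is balanced with exponent $p$, and $c=\kappa/p$.

Reductions extend from graphs to balanced networks. Two edges in series, with data $(p_1,w_1)$ and $(p_2,w_2)$, become one edge with data $(\rho,w)$, where

$$1/\rho=1/p_1+1/p_2,\qquad w=w_1^{\rho/p_1}w_2^{\rho/p_2}.\tag{3}$$

Two parallel edges necessarily have a common exponent $\rho$. They become one edge with exponent $\rho$ and weight

$$w=\min_{0\le\lambda\le1}\big(w_1\lambda^\rho+w_2(1-\lambda)^\rho\big).\tag{4}$$

*Proposition 3:* A reduction preserves $\kappa$. Over both $\mathbb R$ and $\mathbb C$, it also preserves the infimum of the cost of producing a given matrix, when the inner widths are unrestricted.

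### B. Network Surrogate Theorem

*Theorem 1: (Network Surrogate)* Let a network be balanced with exponent $p$. Suppose that, after zero or more reductions, one of the following holds:

- (a) all $p_e\le2$;
- (b) $p\ge1$;
- (c) the graph is a single edge.

Then every $\mathcal T$ with $\operatorname{rank}_t(\mathcal T)\le\min_vd_v$ satisfies

$$\frac\kappa p\|\mathcal T\|_{S_p}^p=\min_{P(\mathcal X)=\mathcal T}\ \sum_{e\in E}\frac{w_e}{p_e}\|\mathcal X_e\|_{S_{p_e}}^{p_e}.\tag{5}$$

A chain with unit weights falls under (c) and has $\kappa=1$, which gives (2). Cases (b) and (c) follow quickly from Section III-A. The substance of the theorem is case (a), which covers the low-rank regime $p<1$ on all graphs. In this case we can say more. By (4), parallel edges may be merged first.

*Theorem 2: (Constant and Exact Width Condition)* Let a balanced network be simple, with all $p_e\le2$ and arbitrary widths. Then

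$$\kappa=\min_{\text{paths }\gamma}\ \prod_{e\in\gamma}w_e^{p/p_e}.\tag{6}$$

Let $G^\star$ be the union of the paths attaining (6). Let $d^\star$ be the least value of $\sum_{v\in S}d_v$ over the sets $S\subseteq V$ that meet every path of $G^\star$. Then, for every $\mathcal T$,

$$\Phi(\mathcal T)\ge\frac\kappa p\|\mathcal T\|_{S_p}^p,$$

with equality if and only if $\operatorname{rank}_t(\mathcal T)\le d^\star$. When equality holds, every optimal factorization vanishes on the edges outside $G^\star$.

For $n_3=1$ and disjoint two-edge paths of inner width one, Theorem 2 gives the identities of [6, Theorem 2]. For an example with shared factors, consider

$$\mathcal T=\sum_{i,j=1}^2\mathcal A_i*\mathcal B_{ij}*\mathcal C_j$$

with unit weights and all inner widths equal to $d$. Give exponent $2$ to $\mathcal A_1,\mathcal B_{21},\mathcal C_2$, exponent $1$ to $\mathcal B_{12}$, and exponent $4/3$ to the other four factors. All eight penalties are convex, and no reduction applies. Their least sum equals $2\|\mathcal T\|_{S_{1/2}}^{1/2}$ exactly when $\operatorname{rank}_t(\mathcal T)\le2d$.

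To state the inequality behind these theorems, define the *height* $h(v)$ as the sum of $1/p_e$ along a path from $s$ to $v$. In a balanced network it does not depend on the path, because any two such paths have a common continuation to $t$. For $0\le\tau<1/p$, put

$$C(\tau)=\{e=(u,v):h(u)\le\tau<h(v)\}.$$

Every path contains exactly one edge of the cut $C(\tau)$.

*Theorem 3: (Network Hölder Inequality)* Let a balanced network be simple, with all $p_e\le2$. For complex matrices $\mathbf X_e$ of any compatible sizes,

$$\|P(\mathbf X)\|_p\le\exp\int_0^{1/p}\log m(\tau)\,d\tau,\qquad m(\tau)=\sum_{e\in C(\tau)}\|\mathbf X_e\|_{p_e}^{p_e}.\tag{7}$$

On a chain, (7) is Hölder's inequality. On a layered graph with one exponent per layer, it follows from Property 1 and the block-matrix inequality of Bhatia and Kittaneh [15]. In general there are no layers, since the heights need not be commensurable.

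We overcome this by rounding all heights to a shifted grid of mesh $1/2$. Each rounded network can be made layered with Frobenius penalties, and complex interpolation over the shift recovers the original exponents without loss. The separate devices are known. Graphs are made layered by subdivision in [16], shifted grids are standard in approximation algorithms [17], and interpolation of a family of spaces on the disc is due to [18]. Our use of interpolation and log-majorization follows work on trace inequalities [19], [20].

### C. Tightness

We say that a balanced network is *exact* if (5) holds for all tensor sizes, all widths and all $\mathcal T$ with $\operatorname{rank}_t(\mathcal T)\le\min_vd_v$.

*Theorem 4: (Sharp Range of Exponents)* Let $0<p\le q<\infty$. All networks that are balanced with exponent $p$ and have $\max_ep_e\le q$ are exact if and only if

$$p\ge1,\qquad\text{or}\qquad q\le2,\qquad\text{or}\qquad q<3p.\tag{8}$$

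If (8) fails, there is $c=c(p,q)>0$ with the following property. For every $r=2^k$, $k\ge1$, and every $n_3$, there are such a network, simple and with unit weights, and a tensor $\mathcal T\in\mathbb R^{r\times r\times n_3}$ of tubal rank $r$, for which

$$\Phi(\mathcal T)\le r^{-c}\,\frac\kappa p\|\mathcal T\|_{S_p}^p\tag{9}$$

at all inner widths.

By Proposition 2, no other constant restores the identity on these networks. By Proposition 1, the loss cannot be more than polynomial in $r$.

*Theorem 5: (Sharp Class of Graphs)* All balanced networks on a graph $G$ are exact if and only if $G$ is series-parallel.

### D. Advantages and Disadvantages

Compared with (2), the network surrogate allows the rank to be distributed over many small shared factors, each with its own penalty. Theorem 2 certifies a proposed design by one shortest-path computation and one maximum-flow computation. Theorem 4 shows that exponents above $2$, although harmless in a chain, can change the regularizer once factors are shared.

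On the other hand, the results concern global minima, as (2) does. They do not treat regularizers other than the t-Schatten-p norm, such as those of [8] and [10]. Theorems 4 and 5 also leave open which individual networks outside Theorem 1 are exact.

## IV. Application to Tensor Recovery

Take $\lambda=\kappa/p$ in (1), which can be arranged by scaling all weights. The corresponding network model is

$$\min_{\{\mathcal X_e\}}\ L(P(\mathcal X))+\sum_{e\in E}\frac{w_e}{p_e}\|\mathcal X_e\|_{S_{p_e}}^{p_e}.\tag{10}$$

*Corollary 1:* Assume the hypotheses of Theorem 2. Suppose that (1) has a finite minimum, attained at a tensor of tubal rank at most $d^\star$. Then (1) and (10) have the same value. The outputs of the minimizers of (10) are exactly the minimizers of (1) of tubal rank at most $d^\star$.

*Proof:* Minimizing (10) with the output fixed at $\mathcal T$ gives $L(\mathcal T)+\Phi(\mathcal T)$. By Theorem 2 this is at least the objective of (1). Where $L$ is finite, the two agree exactly when $\operatorname{rank}_t(\mathcal T)\le d^\star$. ∎

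Recovery guarantees for the global minimizers of (1) therefore pass to (10). Moreover, $P$ is jointly linear in the factors of any one cut $C(\tau)$. If $L$ is convex and $1\le p_e\le2$, updating these factors is a convex problem. The proximal map of its penalty separates over the edges and needs only SVDs of size $d_u\times d_v$.

## V. Conclusions

We have extended the t-Schatten-p surrogate theorem from chains to networks of factors. With exponents at most $2$, every balanced network gives an exact surrogate, and shortest paths and minimum cuts determine its constant and its admissible ranks. We have also found the largest range of exponents that works for all graphs, and the largest class of graphs that works for all exponents.

## Appendix

In a balanced network, replacing $x_e$ by $\lambda^{1/p_e}x_e$ multiplies $R$ by $\lambda$ and $P$ by $\lambda^{1/p}$. Hence the least cost of producing a scalar $z\ge0$ from nonnegative scalars is $(\kappa/p)z^p$. In particular,

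$$\frac\kappa pP(x)^p\le R(x)\qquad\text{for all }x\in[0,\infty)^E.\tag{11}$$

The matrix version of (11) is

$$\frac\kappa p\|P(\mathbf X)\|_p^p\le R(\mathbf X).\tag{12}$$

If (12) holds for complex matrices of all sizes, averaging over the Fourier slices gives $\Phi\ge(\kappa/p)\|\cdot\|_{S_p}^p$.

Conversely, a real matrix can be made the first frontal slice of a tensor whose other frontal slices are zero. This preserves products, ranks and norms, so real counterexamples to (12) give tensor counterexamples for every $n_3$. Inner widths can always be increased by padding with zeros.

### A. Proofs of Propositions 1–3

*Proof of Proposition 1:* Let $x$ attain the minimum in Definition 4, and let $\mathcal T=\mathcal U*\mathcal S*\mathcal V^*$. Put $\mathcal Q_s=\mathcal U$ and $\mathcal Q_t=\mathcal V$. For inner $v$, choose $\mathcal Q_v\in\mathbb R^{d_v\times r\times n_3}$ with $\mathcal Q_v^**\mathcal Q_v=\mathcal I$. For $e=(u,v)$, set

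$$\mathcal X_e=x_e\,\mathcal Q_u*\mathcal S^{p/p_e}*\mathcal Q_v^* .$$

The output is $P(x)\mathcal T=\mathcal T$ and the cost is $R(x)\|\mathcal T\|_{S_p}^p$. This proves the upper bound.

For the lower bound, take one Fourier slice $\mathbf X$ of any factorization of $\mathcal T$. Put $y_e=\|\mathbf X_e\|_{p_e}$ and $\hat p=\max\{p,1\}$. By Property 1 and $\|\cdot\|_{\hat p}\le\|\cdot\|_p$,

$$\|P(\mathbf X)\|_{\hat p}\le\sum_{\text{paths}}\|\mathbf X_{e_1}\cdots\mathbf X_{e_k}\|_p\le P(y).$$

Then (11) gives $(\kappa/p)\|P(\mathbf X)\|_{\hat p}^p\le R(\mathbf X)$. If $p<1$, we also have $\|\mathbf Z\|_p^p\le r^{1-p}\|\mathbf Z\|_1^p$ whenever $\operatorname{rank}\mathbf Z\le r$. Averaging over the slices finishes the proof. ∎

*Proof of Proposition 2:* Fix a path $\gamma$ and a tensor $\mathcal T$ of tubal rank one, and put $1/p_\gamma=\sum_{e\in\gamma}1/p_e$. Set the factors outside $\gamma$ to zero and apply Proposition 1 to $\gamma$ alone. This gives

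$$c\lambda^p\|\mathcal T\|_{S_p}^p=\Phi(\lambda\mathcal T)\le c'\lambda^{p_\gamma}\qquad\text{for all }\lambda>0,$$

with $c'$ independent of $\lambda$. Hence $p_\gamma=p$. Proposition 1 with $r=1$ now gives $c=\kappa/p$. ∎

*Proof of Proposition 3:* For edges in series, Property 1 and the weighted arithmetic-geometric mean inequality give

$$\frac w\rho\|\mathbf{XY}\|_\rho^\rho\le\frac{w_1}{p_1}\|\mathbf X\|_{p_1}^{p_1}+\frac{w_2}{p_2}\|\mathbf Y\|_{p_2}^{p_2}.$$

Any matrix with SVD $\mathbf U\boldsymbol\Sigma\mathbf V^*$ is produced with equality by

$$\mathbf X=(w/w_1)^{1/p_1}\mathbf U\boldsymbol\Sigma^{\rho/p_1},\qquad \mathbf Y=(w/w_2)^{1/p_2}\boldsymbol\Sigma^{\rho/p_2}\mathbf V^*.$$

For parallel edges, we have $w\|\mathbf X+\mathbf Y\|_\rho^\rho\le w_1\|\mathbf X\|_\rho^\rho+w_2\|\mathbf Y\|_\rho^\rho$. If $\rho\ge1$, this follows from the triangle inequality and (4). If $\rho<1$, it follows from Property 1 and $w\le\min\{w_1,w_2\}$. Any $\mathbf Z$ is produced with equality by $\lambda\mathbf Z$ and $(1-\lambda)\mathbf Z$, where $\lambda$ attains (4).

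All these constructions can be carried out within the nonnegative scalars, so $\kappa$ is preserved as well. ∎

### B. Proof of Theorem 3

Write $H=1/p$. If $m(\tau)=0$ for some $\tau$, then $P(\mathbf X)=0$. So we assume that the step function $m$ is positive and that $P(\mathbf X)\ne0$.

*1) Half-integer heights:* Suppose first that $2h(v)$ is an integer for every $v$. Then $k=2/p_e$ is a positive integer for each edge $e$.

If $k\ge2$, subdivide $e$ into $k$ edges using new vertices. Given an SVD $\mathbf X_e=\mathbf U\boldsymbol\Sigma\mathbf V^*$ with square $\boldsymbol\Sigma$, place on these edges the factors

$$\mathbf U\boldsymbol\Sigma^{1/k},\ \boldsymbol\Sigma^{1/k},\ \dots,\ \boldsymbol\Sigma^{1/k}\mathbf V^*.$$

Their product is $\mathbf X_e$, and each has squared Frobenius norm $\|\mathbf X_e\|_{p_e}^{p_e}$.

The new graph is simple, and each of its edges goes from some height $j/2$ to height $(j+1)/2$. Let $\mathbf B_j$ be the block matrix whose block rows and columns are indexed by the vertices at these two heights. Its $(u,v)$ block is the factor on the edge $(u,v)$, or zero if there is no such edge. Then

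$$P(\mathbf X)=\mathbf B_0\mathbf B_1\cdots\mathbf B_{2H-1},\qquad\|\mathbf B_j\|_2^2=m(j/2).$$

Property 1 gives $\|P(\mathbf X)\|_{1/H}\le\prod_jm(j/2)^{1/2}$, which is (7).

*2) Rounding:* Return to general heights. For $\theta\in[0,1)$, let $\tau_j=(j+\theta)/2$ for $j=0,1,\dots$, and define

$$h_\theta(v)=\tfrac12\#\{j:\tau_j<h(v)\},\qquad H_\theta=h_\theta(t).$$

These are step functions of $\theta$, and

$$\int_0^1h_\theta(v)\,d\theta=h(v).\tag{13}$$

For $e=(u,v)$, the interval $[h(u),h(v))$ has length $1/p_e\ge1/2$, so it contains some $\tau_j$. This is the only use of the hypothesis $p_e\le2$. Consequently

$$p_e^\theta=\frac1{h_\theta(v)-h_\theta(u)}$$

is finite. These exponents define a balanced network on $G$ with the half-integer heights $h_\theta$.

The condition $h_\theta(u)\le j/2<h_\theta(v)$ is equivalent to $h(u)\le\tau_j<h(v)$. So the cut of the rounded network at height $j/2$ is $C(\tau_j)$. Define $M(\theta)>0$ by

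$$H_\theta\log M(\theta)=\frac12\sum_{j:\,\tau_j<H}\log m(\tau_j).\tag{14}$$

By Step 1, if matrices $\mathbf Y_e$ satisfy $\|\mathbf Y_e\|_{p_e^\theta}^{p_e^\theta}=\|\mathbf X_e\|_{p_e}^{p_e}$ for all $e$, then

$$\sum_i\sigma_i(P(\mathbf Y))^{1/H_\theta}\le M(\theta).\tag{15}$$

*3) An analytic family:* Write $\zeta_\theta=\exp(2\pi\mathrm i\theta)$. Let $f_v$ be the holomorphic function on the unit disc whose real part is the Poisson integral of $\zeta_\theta\mapsto h_\theta(v)$, normalized by $\operatorname{Im}f_v(0)=0$. By (13), $f_v(0)=h(v)$.

The boundary data are step functions. Hence $\operatorname{Re}f_v$ is bounded, and $f_v$ extends continuously to the circle outside a finite set, with $\operatorname{Re}f_v(\zeta_\theta)=h_\theta(v)$.

For each nonzero $\mathbf X_e$, with $e=(u,v)$, take an SVD $\mathbf U_e\boldsymbol\Sigma_e\mathbf V_e^*$ that keeps only the positive singular values, and set

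$$\mathbf X_e(z)=\mathbf U_e\boldsymbol\Sigma_e^{\,p_e(f_v(z)-f_u(z))}\mathbf V_e^* .$$

Zero factors remain zero. The function $\mathbf F(z)=P(\mathbf X(z))$ is bounded and holomorphic, and $\mathbf F(0)=P(\mathbf X)$.

The nonzero singular values of $\mathbf X_e(\zeta_\theta)$ are those of $\mathbf X_e$ raised to the power $p_e/p_e^\theta$. Put $a_i(\theta)=\sigma_i(\mathbf F(\zeta_\theta))$. By (15), for all but finitely many $\theta$,

$$\sum_ia_i(\theta)^{1/H_\theta}\le M(\theta).\tag{16}$$

*4) Interpolation:* Let $r=\operatorname{rank}\mathbf F(0)$. For $k\le r$, let $\mathbf U_{[k]}$ and $\mathbf V_{[k]}$ consist of the first $k$ left and right singular vectors of $\mathbf F(0)$. The function

$$\varphi_k(z)=\det\big(\mathbf U_{[k]}^*\mathbf F(z)\mathbf V_{[k]}\big)$$

is bounded and holomorphic. It satisfies $|\varphi_k(z)|\le\prod_{i\le k}\sigma_i(\mathbf F(z))$, with equality at $z=0$.

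Every bounded holomorphic function $\varphi$ on the disc satisfies $\log|\varphi(0)|\le\int_0^1\log|\varphi(\zeta_\theta)|\,d\theta$ [21, Ch. 17]. Therefore

$$\sum_{i\le k}\log\sigma_i(\mathbf F(0))\le\sum_{i\le k}b_i\quad(k\le r),\qquad b_i=\int_0^1\log a_i(\theta)\,d\theta .$$

The $a_i$ are bounded, so these inequalities show that $b_1\ge\dots\ge b_r$ are finite. They form a weak majorization. Since $x\mapsto\exp(px)$ is convex and increasing, we obtain [11, Sec. 3.3]

$$\|\mathbf F(0)\|_p^p\le\sum_{i\le r}\exp(pb_i).\tag{17}$$

By (13), $d\omega=pH_\theta\,d\theta$ is a probability measure, and $pb_i=\int\log(a_i^{1/H_\theta})\,d\omega$. Jensen's inequality gives

$$\exp(pb_i)\le\exp\Big(\int\log M\,d\omega\Big)\int\frac{a_i^{1/H_\theta}}{M}\,d\omega .$$

Sum over $i$ and use (16) and (17). Then apply (14) and substitute $\tau=(j+\theta)/2$ in each term. The result is

$$\|P(\mathbf X)\|_p^p\le\exp\int\log M\,d\omega=\exp\Big(p\int_0^H\log m(\tau)\,d\tau\Big).$$

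This is (7). ∎

### C. Proofs of Theorems 2 and 1

*1) The lower bound and the constant:* Theorem 3 and Jensen's inequality give

$$\frac1p\|P(\mathbf X)\|_p^p\le\int_0^{1/p}m(\tau)\,d\tau=\sum_e\frac1{p_e}\|\mathbf X_e\|_{p_e}^{p_e}.\tag{18}$$

We include the weights by the usual shortest-path reweighting [22]. Let $\kappa_0$ be the right side of (6). Let $D(v)$ be the least value of $\sum(\log w_e)/p_e$ along a path from $s$ to $v$. Then $\exp(pD(t))=\kappa_0$, and

$$D(v)-D(u)\le(\log w_e)/p_e\qquad\text{for }e=(u,v).\tag{19}$$

The matrices $\mathbf Y_e=\exp(D(v)-D(u))\mathbf X_e$ satisfy

$$P(\mathbf Y)=\kappa_0^{1/p}P(\mathbf X),\qquad \|\mathbf Y_e\|_{p_e}^{p_e}\le w_e\|\mathbf X_e\|_{p_e}^{p_e}.$$

Applying (18) to $\mathbf Y$ gives (12) with $\kappa_0$ in place of $\kappa$. The scalar case shows that $\kappa\ge\kappa_0$.

For the reverse inequality, take $x_e=(\kappa_0/w_e)^{1/p_e}$ on one minimizing path and $x_e=0$ elsewhere. Then $P(x)=1$ and $R(x)=\kappa_0/p$. This proves (6) and (12), and hence the lower bound on $\Phi$.

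*2) Sufficiency of the width condition:* Equality holds in (19) on every edge of $G^\star$, so every path of $G^\star$ attains (6). Let $r=\operatorname{rank}_t(\mathcal T)\le d^\star$; the case $r=0$ is trivial.

By the integral max-flow min-cut theorem with vertex capacities [23], there are paths $\gamma_1,\dots,\gamma_r$ in $G^\star$, possibly repeated, such that each vertex $v$ lies on at most $d_v$ of them.

Write the t-SVD as $\mathcal T=\sum_{j=1}^r\mathcal U_j*\mathcal S_j*\mathcal V_j^*$, with lateral slices $\mathcal U_j,\mathcal V_j$ and singular tubes $\mathcal S_j$. Put $\mathcal Q_{s,j}=\mathcal U_j$ and $\mathcal Q_{t,j}=\mathcal V_j$. At an inner vertex $v$, assign distinct coordinate vectors of $\mathbb R^{d_v}$ to the indices $j$ with $v\in\gamma_j$. Let $\mathcal Q_{v,j}$ have this vector as its first frontal slice and zeros elsewhere. For $e=(u,v)$, set

$$\mathcal X_e=(\kappa/w_e)^{1/p_e}\sum_{j:\,e\in\gamma_j}\mathcal Q_{u,j}*\mathcal S_j^{p/p_e}*\mathcal Q_{v,j}^* .$$

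At each vertex, the $\mathcal Q_{v,j}$ are orthonormal in every Fourier slice. Thus only the indices $j$ with $\gamma_j=\gamma$ survive in the product along a path $\gamma$. Each has coefficient $\prod_{e\in\gamma_j}(\kappa/w_e)^{1/p_e}=1$. Hence $P(\mathcal X)=\mathcal T$, and

$$R(\mathcal X)=\sum_{j=1}^r\sum_{e\in\gamma_j}\frac\kappa{p_e}\|\mathcal S_j\|_{S_p}^p=\frac\kappa p\|\mathcal T\|_{S_p}^p .$$

*3) Necessity:* Suppose that a factorization $\mathcal X$ of $\mathcal T$ has cost $(\kappa/p)\|\mathcal T\|_{S_p}^p$, and let $e$ be an edge outside $G^\star$. A small decrease of $w_e$ leaves (6) unchanged. If $\mathcal X_e\ne0$, it would bring the cost below the bound of Step 1. So $\mathcal X$ vanishes outside $G^\star$.

Let $S$ attain $d^\star$, and group the paths of $G^\star$ by their first vertex in $S$. The group belonging to $v$ contributes a t-product of two tensors with inner dimension $d_v$. One of them sums the initial segments that first meet $S$ at $v$, and the other sums all continuations from $v$ to $t$. Therefore $\operatorname{rank}_t(\mathcal T)\le\sum_{v\in S}d_v=d^\star$. This proves Theorem 2. ∎

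*Proof of Theorem 1:* Proposition 1 gives the upper bound on $\Phi$ in all cases, and the lower bound in case (b). In cases (a) and (c), it suffices by Proposition 3 to prove (12) for the reduced network. For a single edge, (12) is an equality. In case (a), further parallel reductions make the graph simple without changing any exponent, and Step 1 above applies. ∎

### D. Proof of Theorem 4

If $p\ge1$ or $q\le2$, Theorem 1 applies. If $q<3p$, every path has at most two edges. Every inner vertex is then adjacent only to $s$ and $t$, so the graph is series-parallel and Theorem 1 applies again.

Now let $p<1$, $q>2$ and $q\ge3p$. Put

$$b=\frac1q<\frac12,\qquad a=\frac12\Big(\frac1p-b\Big)\ge b,\qquad\beta=\frac a{1-b}.$$

*1) A family of networks:* Let $\mathbf K$ be a square zero-one matrix with no zero row or column. The network $N(\mathbf K)$ has edges $s\to u_i$ and $v_j\to t$ of exponent $1/a$, and an edge $u_i\to v_j$ of exponent $1/b$ whenever $K_{ij}=1$. All weights equal one. It is simple and balanced with exponent $p$, and its exponents are at most $q$.

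With inner widths one, the factors are columns $\mathbf x_i$, scalars $y_{ij}$ and rows $\mathbf z_j^\top$. The output is $\mathbf Z=\sum_{ij}K_{ij}y_{ij}\mathbf x_i\mathbf z_j^\top$. Define

$$m_1=\sum_i\|\mathbf x_i\|_2^{1/a},\qquad m_2=\sum_{ij}K_{ij}|y_{ij}|^{1/b},\qquad m_3=\sum_j\|\mathbf z_j\|_2^{1/a},$$

and call $\Gamma=\|\mathbf Z\|_p/(m_1^am_2^bm_3^a)$ the *gain*. Rescaling any of the three layers leaves it unchanged.

Let $g(\mathbf K)$ be the largest gain of nonnegative scalar factors. The cost satisfies

$$am_1+bm_2+am_3\ge\frac1p(m_1^am_2^bm_3^a)^p,$$

with equality when $m_1=m_2=m_3$. Hence $\kappa=g(\mathbf K)^{-p}$. A factorization of gain $\Gamma$, rescaled so that $m_1=m_2=m_3=1$, therefore has cost

$$R=\frac1p=\Big(\frac{g(\mathbf K)}\Gamma\Big)^p\,\frac\kappa p\|\mathbf Z\|_p^p.\tag{20}$$

To compute $g$, write $x_i=\mu_i^a$ and $z_j=\nu_j^a$ with probability vectors $\mu,\nu$. Maximizing over $y$ by Hölder's inequality gives

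$$g(\mathbf K)^{1/(1-b)}=\max_{\mu,\nu}\sum_{ij}K_{ij}(\mu_i\nu_j)^\beta.\tag{21}$$

The optimal $y_{ij}$ is proportional to $(x_iz_j)^{b/(1-b)}$.

We next construct an invertible $2\times2$ output with $\Gamma>g(\mathbf K)$.

*2) The case $\beta\ge1$:* Let $\mathbf K$ be the $2\times2$ all-ones matrix. Then (21) gives $g(\mathbf K)=1$. Take the coordinate vectors for $\mathbf x_i$ and $\mathbf z_j$, and

$$\mathbf Z=(y_{ij})=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

We have $\|\mathbf Z\|_p=2^{1/p+1/2}$, $m_1=m_3=2$ and $m_2=4$. Since $2a+b=1/p$, the gain is $\Gamma=2^{1/2-b}>1$.

*3) The case $\beta<1$:* This construction was suggested by the failure of hypercontractivity in its matrix-valued form [24], although that result is not used. Let

$$\mathbf K=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g=g(\mathbf K),$$

and let $(\mu,\nu)$ attain (21). Because $\beta<1$, a maximizer of $\sum_ic_i\mu_i^\beta$ over probability vectors has $\mu_i>0$ whenever $c_i>0$. The same holds for $\nu$. This gives first $\mu_1,\nu_2>0$, and then $\mu_2,\nu_1>0$.

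So the optimal scalar factors, normalized by $m_1=m_2=m_3=1$, are all positive. The matrix $\mathbf M=(K_{ij}x_iy_{ij}z_j)$ is triangular and invertible, and $\mathbf 1^\top\mathbf M\mathbf 1=g$, where $\mathbf 1=(1,1)^\top$.

Choose nonzero $\boldsymbol\xi,\boldsymbol\eta\in\mathbb R^2$ with $\boldsymbol\xi^\top\mathbf M\mathbf 1=0$ and $\mathbf 1^\top\mathbf M\boldsymbol\eta=0$. Since $g>0$, neither is a multiple of $\mathbf 1$. Hence

$$[\mathbf 1\ \ \boldsymbol\xi]^\top\mathbf M\,[\mathbf 1\ \ \boldsymbol\eta]=\operatorname{diag}(g,\delta),\qquad\delta\ne0 .$$

Changing the sign of $\boldsymbol\xi$ if necessary, we may assume $\delta>0$. Keep the $y_{ij}$ and put

$$\mathbf x_i=x_i(1,\varepsilon\xi_i)^\top,\qquad\mathbf z_j=z_j(1,\varepsilon\eta_j)^\top .$$

Then $\mathbf Z=\operatorname{diag}(g,\delta\varepsilon^2)$, $m_2=1$ and $m_1,m_3=1+O(\varepsilon^2)$. It follows that

$$\Gamma^p=g^p+\delta^p\varepsilon^{2p}+O(\varepsilon^2).$$

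As $p<1$, we have $\Gamma>g$ for small $\varepsilon>0$.

*4) Amplification:* Let $\mu_{ii'}$ and $\nu_{jj'}$ be probability vectors with marginals $\mu_i$ and $\nu_j$. By (21) and homogeneity,

$$\sum_{ij}K_{ij}\sum_{i'j'}K'_{i'j'}(\mu_{ii'}\nu_{jj'})^\beta\le g(\mathbf K')^{1/(1-b)}\sum_{ij}K_{ij}(\mu_i\nu_j)^\beta .$$

Thus $g(\mathbf K\otimes\mathbf K')\le g(\mathbf K)g(\mathbf K')$.

On $N(\mathbf K^{\otimes k})$, use the $k$-fold Kronecker products of the factors from Step 2 or Step 3. The output is $\mathbf Z^{\otimes k}$, of rank $r=2^k$, and the gain is $\Gamma^k$. Eq. (20) now gives (9) with $c=p\log_2(\Gamma/g(\mathbf K))>0$. ∎

### E. Proof of Theorem 5

Series-parallel graphs are covered by Theorem 1. Suppose that $G$ is not series-parallel, and let $s',u,v,t'$ be the branch vertices of a subdivided bridge given by Property 2.

Along a topological order of $G$, choose strictly increasing heights with $h(s)=0$ and

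$$h(u)-h(s')=h(v)-h(u)=h(t')-h(v)=2/5 .$$

Let $1/p_e$ be the height difference across $e$. These exponents are balanced, with $1/p=h(t)$.

*1) The bridge:* With unit weights, the subdivided bridge reduces to a five-edge network $W$ with exponent $p_0=5/6$. The network of Step 3 in Appendix D, with $a=b=2/5$ and $\beta=2/3$, reduces to the same $W$.

Let $\kappa_W$ be the constant of $W$. By (20) and Proposition 3, $W$ produces a positive diagonal matrix $\mathbf Z$ from real factors at a cost less than $(\kappa_W/p_0)\operatorname{tr}\mathbf Z^{p_0}$.

*2) Connecting the terminals:* Let $G_1$ consist of the subdivided bridge, a path from $s$ to $s'$ and a path from $t'$ to $t$, all with unit weights. By acyclicity, the two added paths are disjoint and meet the bridge only at $s'$ and $t'$.

Put $\alpha=h(s')$ and $\alpha'=h(t)-h(t')$. Series reductions turn $G_1$ into $W$ preceded by an edge of exponent $1/\alpha$ and followed by an edge of exponent $1/\alpha'$. The corresponding edge is absent if $\alpha$ or $\alpha'$ is zero. On scalars, $W$ has the same least cost as one edge of exponent $p_0$ and weight $\kappa_W$. So, by (3), the constant of $G_1$ is $\kappa_1=\kappa_W^{p/p_0}$.

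Place $(\kappa_W\mathbf Z^{p_0})^{\alpha}$ and $(\kappa_W\mathbf Z^{p_0})^{\alpha'}$ on the two added edges. The output is $\mathbf Z_1=\kappa_W^{\alpha+\alpha'}\mathbf Z^{p_0/p}$, and the cost is less than

$$\Big(\alpha+\frac1{p_0}+\alpha'\Big)\kappa_W\operatorname{tr}\mathbf Z^{p_0}=\frac{\kappa_1}p\|\mathbf Z_1\|_p^p .$$

By Proposition 3, (12) fails on $G_1$ for real factors.

*3) The remaining edges:* Give weight $\Lambda\ge1$ to every edge outside $G_1$, and let $\kappa(\Lambda)\le\kappa_1$ be the resulting constant of $G$.

As $\Lambda\to\infty$, the scalar minimizers in Definition 4 remain bounded, and their coordinates outside $G_1$ tend to zero. Every limit point therefore has output one on $G_1$, and so has cost at least $\kappa_1/p$. Hence $\kappa(\Lambda)\to\kappa_1$.

Extend the factorization of Step 2 by zeros. Its cost does not depend on $\Lambda$, so it violates (12) on $G$ when $\Lambda$ is large. After padding the inner widths to at least two, this shows that the network is not exact. ∎
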